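# Oracle-Efficient Online Learning with Non-Stationary Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an oracle-efficient algorithm for online learning with adversarial losses when the context distribution changes arbitrarily over time and only its time average is known. For a class of VC dimension or pseudo-dimension $d$, the regret is $O(\sqrt{dT\log T})$, which is optimal up to the logarithm. Earlier oracle-efficient results give $\tilde O(\sqrt d\,T^{3/4})$ for classification in this model and no sublinear bound for regression. The algorithm treats the artificial examples of a random playout as inventory and sells them by an exponential reservation-price rule. More generally, if the distributions of an adaptive adversary sum to at most a known measure of mass $\Lambda$, the regret is $\tilde O(\sqrt{d\Lambda})$. We prove a matching oracle lower bound for $d\ge\Lambda^{\Omega(1)}$, and we extend the algorithm to inaccurate forecasts and to adversarial contextual bandits.

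## 1 Introduction

A central question in online learning is when an offline optimizer can be turned into an efficient no-regret learner. Against worst-case contexts this is impossible (Hazan & Koren, 2016). Known positive results for general classes restrict the individual rounds: each context is drawn from a fixed distribution, from a distribution with bounded density, or from a finite list given in advance. Real traffic often meets none of these conditions. The mix of users over a whole season may be easy to forecast, while the users at any one moment come from a narrow and unpredictable part of the population.

We show that the aggregate forecast is enough. Our Inventory-Balanced Playout (IBP) algorithm never learns the distribution of any round. Still, up to a logarithmic factor, it has the regret achievable with i.i.d. contexts.

Section 1.1 states our contributions and Section 1.2 discusses earlier work. Section 2 defines the model, Section 3 presents the algorithm and its guarantees, and Section 4 concludes. Complete proofs are in the appendices.

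### 1.1 Basic Setup and Contributions

#### 1.1.1 Basic setup

In each of $T$ rounds, a context $x_t$ is drawn from an unknown distribution $p_t$ that may depend on the past. The learner acts and an adversary determines its loss. The learner competes with a class $\mathcal F$, which it can access only through an offline optimization oracle.

The learner also has a *forecast*: a measure $\lambda$ of total mass $\Lambda\ge T$ from which it can sample. The forecast is correct if $\sum_t p_t\le\lambda$, and $\Delta$ denotes the expected mass by which this inequality fails. The basic case is that of independent contexts with known total arrival rate $\lambda=\sum_tp_t$. There $\Lambda=T$ and $\Delta=0$.

#### 1.1.2 Main Contributions

**Square-Root Regret from an Aggregate Forecast.** For convex Lipschitz losses and a class of pseudo-dimension $d$, IBP makes polynomially many oracle calls and guarantees
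$$\mathbb E[\mathrm{Reg}]\le O\big(\sqrt{d\Lambda\log\Lambda}\big)+\Delta .$$
For an arbitrary class, the first term is replaced by a Rademacher complexity plus $O(\sqrt\Lambda)$ (Theorem 3.1).

To our knowledge, the best earlier bounds come from smoothed analysis. A correct forecast makes every $p_t$ $\sigma$-smooth with $\sigma=1/\Lambda$. In the basic case no better $\sigma$ is available in general, because the $p_t$ may have disjoint supports. The bounds of Haghtalab et al. (2022) then compare with ours as follows.

| Basic case, $\Lambda=T$ | From smoothed analysis | This paper | Lower bound |
|---|---|---|---|
| Binary classification | $\tilde O(\sqrt d\,T^{3/4})$ | $O(\sqrt{dT\log T})$ | $\Omega(\sqrt{dT})$ |
| Convex Lipschitz losses | linear in $T$ | $O(\sqrt{dT\log T})$ | $\Omega(\sqrt{dT})$ |

**Optimal Dependence on the Forecast.** The linear dependence on $\Delta$ is necessary, and the learner need not know the right scale $\Lambda$. When $d\ge\Lambda^{\Omega(1)}$, every oracle-efficient learner has regret $\Omega(\min\{T,\sqrt{d\Lambda}\})$. Write $\Lambda=T/\sigma$. Then smoothness *on average* costs a factor $\sigma^{-1/2}$ in classification, whereas smoothness in every round costs at most $\sigma^{-1/4}$.

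**Bandit Feedback.** With $K$ actions, $N$ policies and adversarial rewards, IBP has regret $\tilde O(T^{2/3}(K\log N)^{1/3})$ in the basic case. Syrgkanis et al. (2016) obtain this exponent of $T$ when the contexts are i.i.d. or their whole sequence is known.

### 1.2 Literature Review

**Oracle-Efficient Online Learning.** Kakade & Kalai (2005) obtained $T^{3/4}$ regret in the transductive model, where the instances are listed in advance. Cesa-Bianchi & Shamir (2013) and Rakhlin et al. (2012) reached $\sqrt T$ by random playout. For $\sigma$-smooth adversaries, Block et al. (2022) and Haghtalab et al. (2022) proved $\tilde O(\sqrt{dT/\sigma})$, and the latter improved this to $\tilde O(\sqrt{dT}\sigma^{-1/4})$ for classification. Buzaglo & Hazan (2026) and Voitovych et al. (2026a) remove the need to know the distribution for i.i.d. and smooth contexts, respectively.

Voitovych et al. (2026b) show that unconditional samples from a general dependent process do not suffice for oracle-efficient learning. Wu (2026) shows that polynomially many oracle calls leave $\Omega(\sqrt{T\log N})$ mistakes in realizable transductive learning when $\log N=T^\beta$. Our lower bound is of the same type, but covers $T\ll\Lambda$.

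For adversarial contextual bandits, Syrgkanis et al. (2016) and Banihashem et al. (2023) give $T^{2/3}$ regret. Banihashem & Hajiaghayi (2026) attain the $\sqrt T$ rate for i.i.d. contexts.

**Online Resource Allocation.** Exponential penalties on consumed inventory are classical in ad allocation and assortment planning (Mehta et al., 2007; Golrezaei et al., 2014). Our selling rule is the threshold rule for one-way trading and online knapsack (El-Yaniv et al., 2001; Zhou et al., 2008). The assumption that only total arrival rates are known appears, for finitely many customer types, in Zhang et al. (2024).

The closest works to ours are Rakhlin et al. (2012), whose playout prediction we use, and Haghtalab et al. (2022), who Poissonize the artificial sample. We also use the discretized importance weights of Syrgkanis et al. (2016). Earlier playout methods pay for a real example by deleting artificial examples that stand for it, which requires information about that round. Our new step is to choose the deletions by an online selling rule that needs no such information.

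## 2 Model

We assume $\Lambda\ge T\ge8$ and that all suprema are measurable. The learner knows $T$ and $\Lambda$ and can draw independent samples from $\lambda/\Lambda$.

### 2.1 Handling Non-Stationary Contexts

The adversary chooses $p_t$ knowing everything from rounds $1,\dots,t-1$, including the learner's coins in those rounds. Then $x_t\sim p_t$ is drawn independently of the learner's coins for round $t$. The forecast error is
$$\Delta=\mathbb E\,\sup_{A\subseteq\mathcal X}\Big[\sum_{t=1}^Tp_t(A)-\lambda(A)\Big].$$
Besides the basic case, two standard models have $\Delta=0$. A $\sigma$-smooth adversary with base measure $\mu$ satisfies $p_t\le\mu/\sigma$, so we may take $\lambda=T\mu/\sigma$. In the transductive model, we take $\lambda$ to be the counting measure of the listed instances.

### 2.2 Modeling Feedback and Oracle Access

A *data set* $S$ is a finite multiset of pairs $(x,v)$, where $v$ is called a *mark*. We write $S+S'$ for multiset union. The oracle returns
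$$M(S)=\sup_{f\in\mathcal F}\sum_{(x,v)\in S}\langle v,f(x)\rangle .$$
Each feedback model comes with a mean-zero mark distribution $\nu$ and a constant $b$.

**Full information.** Here $\mathcal F\subseteq[-1,1]^{\mathcal X}$. The learner predicts $\hat y_t\in[-1,1]$ and then sees a convex $1$-Lipschitz loss $\ell_t$. The regret is
$$\mathrm{Reg}=\sum_t\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_t\ell_t(f(x_t)).$$
We take $\nu$ uniform on $\{\pm1\}$ and $b=1$. Classification corresponds to $\ell_t(\hat y)=1-y_t\hat y$, which is twice the error probability of a random label with mean $\hat y$. In that case all marks will be $\pm1$, and the oracle is ordinary empirical risk minimization.

**Bandit feedback.** Here $\mathcal F$ consists of $N\ge2$ policies $f:\mathcal X\to\{e_1,\dots,e_K\}$, with $K\ge 2$. After seeing $x_t$, but not the learner's coins for round $t$, the adversary chooses $\rho_t\in[0,1]^K$. The learner plays $a_t$ and sees only $\rho_t(a_t)$. The regret is
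$$\mathrm{Reg}_{\rm B}=\max_{f\in\mathcal F}\mathbb E\sum_t\big[\langle\rho_t,f(x_t)\rangle-\rho_t(a_t)\big].$$
For a parameter $B\ge K$, the distribution $\nu$ gives mass $1/B$ to each vector $Be_a-\mathbf 1$ and the remaining mass to $-\mathbf 1$. We take $b=K$.

### 2.3 An Upper Bound on the Offline Optimum

An *inventory* is a bounded measurable function $u:\mathcal X\to[0,\infty)$. A *playout* $\xi\sim P_u$ is a Poisson process with intensity $u\,d\lambda$ whose points carry independent marks from $\nu$. Define
$$\Phi(S,u)=\mathbb E_{\xi\sim P_u}M(S+\xi),\qquad I(S,x)=\mathbb E_{v\sim\nu}M(S+(x,v))-M(S).$$
The marks have mean zero, so Jensen's inequality gives
$$M(S)\le\Phi(S,u),\qquad I(S,x)\ge0. \tag{1}$$
We also have $I\le b$. This is immediate under full information, and follows from (3) below for bandits. The *price* of a context is
$$\pi(x;S,u)=\tfrac1b\,\mathbb E_{\xi\sim P_u}I(S+\xi,x)\in[0,1].$$
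Up to the factor $b$, the price has two meanings. It bounds the cost of a real arrival at $x$. It is also the rate at which $\Phi$ falls when inventory at $x$ is removed.

## 3 Algorithm and Analysis

Section 3.1 describes IBP, Section 3.2 states its guarantees, and Section 3.3 outlines the analysis.

### 3.1 The IBP Algorithm

Given $\varepsilon\in(0,1/e]$, set
$$\bar u=\ln\frac1\varepsilon,\quad n=\Big\lceil\frac{\bar u\Lambda}\varepsilon\Big\rceil,\quad\delta=\frac{\bar u}n,\quad J=\Big\lceil\frac n\varepsilon\Big\rceil,\quad m=\Big\lceil\frac{\ln J}{\varepsilon^2}\Big\rceil .$$

> **Algorithm 1: Inventory-Balanced Playout (IBP)**
>
> Initialize $S_0=\emptyset$ and $u_0\equiv\bar u$. For $t=1,\dots,T$:
>
> 1. Draw $j_t$ uniformly from $\{0,\dots,J-1\}$. Starting from $u_{t-1}$, perform $j_t$ selling steps with data set $S_{t-1}$. Call the result $u_t$.
> 2. Observe $x_t$ and act by the rule for the feedback model. The rule produces a mark $v_t$.
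> 3. Set $S_t=S_{t-1}+(x_t,v_t)$.

**Selling Step.** Given $S$ and $u$, draw independent playouts $\xi_1,\dots,\xi_m\sim P_u$ and let $\hat\pi(x)=\frac1{mb}\sum_iI(S+\xi_i,x)$. Replace $u$ by
$$u'=u-\delta\mathbf 1_A,\qquad A=\{x:\hat\pi(x)>e^{-u(x)}+3\varepsilon\}. \tag{2}$$
Thus $e^{-u(x)}$ is a reservation price, which rises as the inventory at $x$ is consumed. Since $\hat\pi\le1$, nothing is sold where $u=0$. Hence $u$ takes values in $\{0,\delta,\dots,n\delta\}$, and each $x$ belongs to $A$ at most $n$ times.

**Prediction under Full Information.** Draw $m$ fresh playouts $\xi_i\sim P_{u_t}$ and predict
$$\hat y_t=\frac1{2m}\sum_{i=1}^m\Big[M(S_{t-1}+\xi_i+(x_t,1))-M(S_{t-1}+\xi_i+(x_t,-1))\Big]\in[-1,1].$$
Let $-v_t\in[-1,1]$ be a subgradient of $\ell_t$ at $\hat y_t$.

**Action Selection under Bandit Feedback.** Draw one fresh playout $\xi\sim P_{u_t}$, and let $U=S_{t-1}+\xi$. For each action $a$, compute
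$$D_a=M(U+(x_t,Be_a))-M(U)\in[0,B].$$
Choose $a^*$ with $D_{a^*}=B$. One exists, namely the action of any policy that attains $M(U)$. By the definition of $\nu$,
$$I(U,x_t)=\sum_aD_a/B-1=\sum_{a\ne a^*}D_a/B . \tag{3}$$
Play $a_t\sim q$, where $q(a)=1/B+(1-K/B)\mathbf 1\{a=a^*\}$. With probability $\rho_t(a_t)/(Bq(a_t))$ set $v_t=Be_{a_t}$, and otherwise set $v_t=0$.

**Implementation.** The set $A$ is never listed. A selling step only stores its playouts. To evaluate the current inventory at a point $x$, we replay the comparisons (2) at $x$ using the stored playouts. To sample from $P_u$, we draw a Poisson$(\bar u\Lambda)$ number of points from $\lambda/\Lambda$ and keep each point $x$ with probability $u(x)/\bar u$.

There are at most $TJm$ playouts, so one evaluation takes $O(bTJm)$ oracle calls. The expected total is
$$O\big(b(TJm)^2\bar u\Lambda\big)=\tilde O(bT^2\Lambda^3\varepsilon^{-8}),$$
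and the remaining computation is polynomial as well. These costs do not depend on $\mathcal F$ or $\mathcal X$.

### 3.2 Performance Guarantees of IBP

Let $\mathfrak R(s)=\mathbb E\sup_{f}\sum_{i=1}^{Z}\zeta_if(z_i)$, where $Z\sim\mathrm{Poisson}(s)$, the $z_i$ are drawn from $\lambda/\Lambda$, and the $\zeta_i$ are uniform signs, all independently.

**Theorem 3.1.** *Under full information, for every class and every adversary, IBP guarantees*
$$\mathbb E[\mathrm{Reg}]\le\mathfrak R\big(\Lambda\ln(1/\varepsilon)\big)+\Delta+7\varepsilon\Lambda .$$
*With $\varepsilon=\Lambda^{-1/2}$, it makes $\mathrm{poly}(\Lambda)$ oracle calls in expectation, and the bound is $O(\sqrt{d\Lambda\log\Lambda})+\Delta$ for classes of VC dimension or pseudo-dimension $d\ge1$.*

The scale of the forecast can be chosen automatically.

**Corollary 3.2.** *Suppose the learner can sample from a distribution $\mu$, and let $\Delta(\Lambda)$ be the error of the forecast $\Lambda\mu$. For the same classes, one algorithm with $\mathrm{poly}(T)$ expected oracle calls guarantees*
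$$\mathbb E[\mathrm{Reg}]\le\inf_{\Lambda\ge T}\Big\{O\big(\sqrt{d\Lambda\log T}\big)+\Delta(\Lambda)\Big\}.$$

**Theorem 3.3.** *Under bandit feedback, let $\Gamma=(KT\Lambda\ln(K\Lambda)\ln N)^{1/3}$, and suppose $\Gamma\le T$. With $\varepsilon=1/(K\Lambda)$ and $B=KT/\Gamma$, IBP makes $\mathrm{poly}(K,\Lambda)$ oracle calls in expectation and guarantees*
$$\mathrm{Reg}_{\rm B}\le4\Gamma+K\Delta+6 .$$

For $\Lambda=T\ge d$, Theorem 3.1 is within $O(\sqrt{\log T})$ of the classical $\Omega(\sqrt{dT})$ lower bound for i.i.d. data. The dependence on $\Delta$ is also necessary. For thresholds on $[0,1]$, an adversary can spend $\lfloor\Delta\rfloor$ rounds on a binary search with random labels, which forces $\lfloor\Delta\rfloor/2$ expected mistakes on a realizable sequence (Littlestone, 1988). The next theorem addresses the dependence on $\Lambda$.

**Theorem 3.4.** *For each $\beta\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Let $T,d,\Lambda$ be integers with $T\le\Lambda$ and $\max\{d_0,\Lambda^\beta\}\le d\le\Lambda$. Let $\lambda$ be the counting measure on $\mathcal X=[\Lambda]$. For every learner that makes at most $e^{\sqrt d}$ oracle calls in expectation, there are a binary class with $|\mathcal F|\le2^d$ and a realizable sequence with $\Delta=0$ on which the expected number of mistakes is at least*
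$$c\min\{T,\sqrt{d\Lambda}\}.$$
*This holds even if the oracle accepts real weights and also returns a maximizer, with ties broken by a fixed order on $\mathcal F$.*

On these classes, exponential weights has regret $O(\sqrt{dT})$, so the obstacle is computational.

### 3.3 Proof Sketch of Theorem 3.1

Write $\pi_t(x)=\pi(x;S_{t-1},u_t)$. The playout prediction makes round $t$ cost about $\pi_t(x_t)$. We do not show that these costs are small. We show that sales of inventory pay for them.

Fix a context $x$. Inventory there is sold only above the reservation price. By the end, its sales have therefore lowered $\Phi$, per unit of $\lambda$-mass, by at least about
$$\int_{u_T(x)}^{\bar u}e^{-z}\,dz=e^{-u_T(x)}-\varepsilon .$$
Selling also keeps the price at $x$ below about $e^{-u_t(x)}\le e^{-u_T(x)}$. So no matter when the adversary spends its mass at $x$, it collects at most about $e^{-u_T(x)}$ per unit. The two amounts cancel, and only the initial potential remains. The following proposition makes this precise for both feedback models.

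**Proposition 3.5.** *Suppose that random variables $G_t$ and a number $\kappa$ satisfy, for every $t$,*
$$\mathbb E\big[\Phi(S_t,u_t)-\Phi(S_{t-1},u_t)\big]\le\mathbb E\big[G_t+b\,\pi_t(x_t)\big]+\kappa . \tag{4}$$
*Then*
$$\mathbb E\Big[M(S_T)-\sum_tG_t\Big]\le\Phi(\emptyset,u_0)+\kappa T+b(\Delta+6\varepsilon\Lambda).$$

Theorems 3.1 and 3.3 follow by verifying (4) for the two action rules.

## 4 Conclusion

An aggregate forecast of the contexts suffices for near-optimal oracle-efficient online learning, however the individual rounds differ from one another. IBP achieves this by running one selling problem per context inside a random playout.

Several questions remain. The number of oracle calls is a large polynomial, $\tilde O(T^9)$ in the basic case, and we have not tried to reduce it. We do not know whether the factor $\sqrt{\log\Lambda}$ is needed, or whether $O(T)$ samples from the forecast would suffice. Theorem 3.4 requires $d\ge\Lambda^\beta$, and we do not prove that the bandit rate is optimal.

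## A Appendix: Technical Lemmas

Let $W(u)=\int e^{-u}\,d\lambda$. Our parameters satisfy $\delta\Lambda\le\varepsilon$, $\delta\le\varepsilon/2$, $n/J\le\varepsilon$ and $e^{-2m\varepsilon^2}\le1/J$.

**Lemma A.1 (Sales earn the reservation price).** *For fixed $S$ and $u$, one selling step satisfies*
$$\mathbb E\big[\Phi(S,u')+bW(u')\big]\le\Phi(S,u)+bW(u)+b\varepsilon/J .$$

*Proof.* Write $\pi=\pi(\cdot;S,u)$ and $\pi'=\pi(\cdot;S,u')$. Condition on the playouts of the step, which fixes $A$. If $\lambda(A)=0$, neither $\Phi$ nor $W$ changes. Otherwise let $a=\delta\lambda(A)\in(0,\varepsilon]$.

By Poisson superposition, a playout from $P_u$ can be written as $\xi'+\zeta$ with independent parts. Here $\xi'\sim P_{u'}$, and $\zeta$ has a Poisson$(a)$ number of points, drawn independently from $\lambda$ conditioned on $A$ and marked by $\nu$. Since $I/b\in[0,1]$ and $\Pr[\zeta\neq\emptyset]\le a$, we have $\pi'\ge\pi-\varepsilon$ everywhere.

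Add the points of $\zeta$ one at a time. By (1), every addition has a nonnegative expected effect on $M$. Keeping only the first addition and using $1-e^{-a}\ge a(1-a/2)$, we get
$$\frac{\Phi(S,u)-\Phi(S,u')}b\ge\frac{1-e^{-a}}{\lambda(A)}\int_A\pi'\,d\lambda\ge\delta\int_A\Big(\pi-\frac{3\varepsilon}2\Big)d\lambda .$$
Since $e^\delta-1\le\delta+\delta^2$, we also have
$$W(u')-W(u)\le\delta\int_A\Big(e^{-u}+\frac\varepsilon2\Big)d\lambda .$$
By the definition of $A$, the change in $\Phi/b+W$ is therefore at most
$$\delta\int_A(e^{-u}+2\varepsilon-\pi)\,d\lambda\le\delta\int(\hat\pi-\pi-\varepsilon)^+\,d\lambda .$$

Now average over the playouts. For each $x$, $\hat\pi(x)$ is an average of $m$ independent $[0,1]$-valued variables with mean $\pi(x)$. By Hoeffding's inequality, the last integrand has expectation at most $e^{-2m\varepsilon^2}\le1/J$. Fubini's theorem and $\delta\Lambda\le\varepsilon$ finish the proof. ∎

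**Lemma A.2 (Prices stay below the reservation price).** *Conditionally on everything before round $t$, every fixed $x$ satisfies*
$$\mathbb E[\pi_t(x)]\le\mathbb E\big[e^{-u_t(x)}\big]+4\varepsilon .$$

*Proof.* Imagine performing $J$ selling steps, numbered $0,\dots,J-1$. Step $j$ starts from $u^{(j)}$ and has estimate $\hat\pi^{(j)}$ and set $A^{(j)}$. Then $u_t=u^{(j_t)}$, where $j_t$ is independent of these steps. The estimates are unbiased and at most $1$, so
$$\mathbb E\,\pi(x;S_{t-1},u^{(j)})=\mathbb E\,\hat\pi^{(j)}(x)\le\mathbb E\,e^{-u^{(j)}(x)}+3\varepsilon+\Pr[x\in A^{(j)}].$$
The point $x$ lies in at most $n$ of the sets $A^{(j)}$. Average over $j$ and use $n/J\le\varepsilon$. ∎

The last lemma is used only for the lower bound. It combines a net for halfspaces with exponential tilting, as in Dyer et al. (1992).

**Lemma A.3.** *For every integer $\Lambda$ and every $k>0$, there is a set $C\subseteq\{\pm1\}^\Lambda$ with $|C|\le3(\Lambda+1)^2e^{k+2\sqrt k}$ such that each $w\in\mathbb R^\Lambda$ satisfies one of the following.*

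1. *Some $c\in C$ has $\langle w,c\rangle=\|w\|_1$.*
2. *For some $\theta>0$, the numbers $\tau_x=\tanh(\theta w_x)$ satisfy $\sum_x\tau_x^2\le2k$ and $\max_{c\in C}\sum_x\ln(1+\tau_xc_x)\ge k-2\sqrt k$.*

*Proof.* Let $\eta=\frac12e^{-k-2\sqrt k}$. By Sauer's lemma, halfspaces cut out at most $2^{(\Lambda+1)^2}$ subsets of the cube. By a union bound, some set $C$ of at most $\lceil(\Lambda+1)^2/\eta\rceil$ points meets every halfspace of uniform measure at least $\eta$.

If $|\mathrm{supp}\,w|\ln2\le k$, the halfspace $\{c:\langle w,c\rangle\ge\|w\|_1\}$ has measure at least $e^{-k}$, and case 1 holds.

Otherwise, let
$$h(a)=a\tanh a-\ln\cosh a=\int_0^{|a|}z\,\mathrm{sech}^2z\,dz .$$
This function increases continuously in $|a|$ from $0$ to $\ln2$. We can therefore choose $\theta$ with $\sum_xh(\theta w_x)=k$. The integral form gives $h(a)\ge\frac12\tanh^2a$ and $h(a)\ge\frac12a^2\mathrm{sech}^2a$. The first inequality yields $\sum_x\tau_x^2\le2k$. Define
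$$Y(c)=\sum_x\ln(1+\tau_xc_x)=\theta\langle w,c\rangle-\sum_x\ln\cosh(\theta w_x). \tag{5}$$
The product measure with means $\tau_x$ has density $e^Y$ relative to the uniform measure. Under it, $Y$ has mean $k$ and, by the second inequality, variance at most $2k$. By Chebyshev's inequality, it gives probability at least $1/2$ to $|Y-k|\le2\sqrt k$. Hence the halfspace $\{Y\ge k-2\sqrt k\}$ has uniform measure at least $\eta$, and case 2 holds. ∎

## B Appendix: Omitted Proofs from Section 3

### B.1 Proof of Proposition 3.5

Round $t$ has fewer than $J$ selling steps, and their number is independent of their playouts. Lemma A.1 therefore gives
$$\mathbb E\big[\Phi(S_{t-1},u_t)-\Phi(S_{t-1},u_{t-1})\big]\le b\,\mathbb E\big[W(u_{t-1})-W(u_t)\big]+b\varepsilon .$$
Add (4) and sum over $t$. Since $W(u_0)=\varepsilon\Lambda$,
$$\mathbb E\Big[\Phi(S_T,u_T)-\sum_tG_t\Big]\le\Phi(\emptyset,u_0)+\kappa T+b\varepsilon(\Lambda+T)+b\,\mathbb E\Big[\sum_t\pi_t(x_t)-W(u_T)\Big]. \tag{6}$$

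Given the past and $p_t$, the context $x_t$ is independent of the selling steps of round $t$. By Lemma A.2,
$$\mathbb E\,\pi_t(x_t)\le\mathbb E\int e^{-u_t}\,dp_t+4\varepsilon .$$
Inventories never increase, and $0\le e^{-u_T}\le1$. So on every sample path,
$$\sum_t\int e^{-u_t}dp_t\le\int e^{-u_T}\,d\Big(\sum_tp_t\Big)\le W(u_T)+\sup_A\Big[\sum_tp_t(A)-\lambda(A)\Big].$$
The last expectation in (6) is thus at most $\Delta+4\varepsilon T$. The proposition follows from (1) and $T\le\Lambda$. ∎

### B.2 Proofs under Full Information

*Proof of Theorem 3.1.* Fix $S_{t-1}$, $u_t$ and $x_t$, and let $\varphi(v)=\Phi(S_{t-1}+(x_t,v),u_t)$. This function is convex and satisfies
$$\tfrac12(\varphi(1)+\varphi(-1))-\varphi(0)=\pi_t(x_t).$$
Put $\bar y=\frac12(\varphi(1)-\varphi(-1))$. On $[-1,1]$ the function $\varphi$ lies below its chord. So for every $v\in[-1,1]$,
$$\varphi(v)-\varphi(0)\le v\bar y+\pi_t(x_t)\le v\hat y_t+\pi_t(x_t)+|\hat y_t-\bar y| .$$
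In particular this holds for $v_t$, even though $v_t$ may depend on $\hat y_t$.

The prediction is an average of $m$ independent $[-1,1]$-valued variables with mean $\bar y$. Hence $\mathbb E|\hat y_t-\bar y|\le m^{-1/2}\le\varepsilon$. This proves (4) with $G_t=v_t\hat y_t$ and $\kappa=\varepsilon$.

By convexity of the losses, $\mathrm{Reg}\le M(S_T)-\sum_tG_t$. Also $\Phi(\emptyset,u_0)=\mathfrak R(\Lambda\bar u)$. Proposition 3.5 now gives the first claim. For VC dimension or pseudo-dimension $d$, Dudley's entropy integral and the packing bound of Haussler (1995) bound the Rademacher sum on any $Z$ points by $O(\sqrt{dZ})$. By Jensen's inequality, $\mathfrak R(s)=O(\sqrt{ds})$. The number of oracle calls was bounded in Section 3.1. ∎

*Proof of Corollary 3.2.* Run one copy of IBP for each $\Lambda_i=2^iT$, $0\le i\le\lceil\log_2T\rceil$, with $\varepsilon=\Lambda_i^{-1/2}$. Theorem 3.1 applies to each copy, since the other copies can be regarded as part of the adversary.

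Combine the predictions by exponential weights. For convex losses of range at most $2$, the regret to the best of $k$ experts is at most $\sqrt{2T\ln k}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Every $\Lambda\in[T,T^2]$ has some $\Lambda_i\in[\Lambda,2\Lambda]$, and $\Delta(\Lambda_i)\le\Delta(\Lambda)$. For $\Lambda>T^2$, the claim follows from $\mathrm{Reg}\le2T$. ∎

### B.3 Proofs under Bandit Feedback

*Proof of Theorem 3.3.* The assumption $\Gamma\le T$ gives $B\ge K$. Condition on the past and on $u_t,x_t,\rho_t$. Whatever the playout $\xi$ is, the mark $v_t$ equals $Be_a$ with probability $\rho_t(a)/B$ for each $a$, and is $0$ otherwise. By (3),
$$\mathbb E\,\Phi(S_t,u_t)-\Phi(S_{t-1},u_t)=\mathbb E_\xi\sum_a\frac{\rho_t(a)D_a}B\le\mathbb E_\xi\,\rho_t(a^*)+b\,\pi_t(x_t).$$
Since $\mathbb E\rho_t(a^*)\le\mathbb E\rho_t(a_t)+K/B$, inequality (4) holds with $G_t=\rho_t(a_t)$ and $\kappa=K/B$.

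The conditional mean of $v_t$ is $\rho_t$. So $\mathbb E\,M(S_T)$ is at least the expected reward of any fixed policy, and Proposition 3.5 gives
$$\mathrm{Reg}_{\rm B}\le\Phi(\emptyset,u_0)+\Gamma+K\Delta+6 .$$

It remains to bound the initial potential. Let $s=\Lambda\bar u=\Lambda\ln(K\Lambda)$. A fixed policy's score on a playout is a sum of a Poisson$(s)$ number of independent copies of a variable $V$. This variable equals $B-1$ with probability $1/B$ and $-1$ otherwise. For $0<\theta\le1/B$, the logarithm of the moment generating function of the score is $s(\mathbb Ee^{\theta V}-1)\le s\theta^2B$. Thus
$$\Phi(\emptyset,u_0)\le\min_{0<\theta\le1/B}\Big(\frac{\ln N}\theta+s\theta B\Big)\le2\sqrt{sB\ln N}+B\ln N=2\Gamma+\frac{\Gamma^2}s\le3\Gamma,$$
where the last step uses $\Gamma\le T\le s$. ∎

### B.4 Proof of the Oracle Lower Bound

We prove Theorem 3.4. Notation is local to this subsection, and $o(1)$ refers to $d\to\infty$ with $\beta$ fixed. We build a random class in which every hypothesis that carries information about unseen labels is outscored by a decoy.

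**Parameters.** Let
$$L=\lceil2/\beta\rceil,\qquad R=\Big\lfloor\frac{(\Lambda/d)^{1/(2L)}}{32L}\Big\rfloor .$$
If $R=0$, then $\sqrt{d\Lambda}\le(32L)^Ld$. Random labels on $d$ shattered points force $\min\{T,d\}/2$ expected mistakes, which suffices. So assume $R\ge1$, and set
$$s=32LR,\qquad g=\Big\lfloor\frac d{5LR}\Big\rfloor,\qquad k=Rg,\qquad k_r=(R+1-r)g\quad(1\le r\le R).$$
For large $d$, we have $R\le d^{1/4}/(32L)$, $g\ge d^{3/4}$ and $d/(10L)\le k\le d/(5L)$. Let $C_r$ be the set given by Lemma A.3 for $k_r$. Since $\sqrt k+\ln\Lambda=o(g)$,
$$2\sqrt{k_r}\le g/10,\qquad\ln|C_r|\le k_r+g/10 . \tag{7}$$

**The class.** Take a complete ordered $R$-ary tree of depth $L$, and write $a1,\dots,aR$ for the children of a node $a$. Independently, each $x\in\mathcal X$ walks down from the root. At an internal node it moves to each child with probability $s^{-2}$, and otherwise stops. Let $X_a$ be the set of points that reach $a$.

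Independently, draw uniform sign vectors on $\mathcal X$: a target $y$, and a mask $\omega_a$ for every node $a$. Define $F_a\subseteq\{\pm1\}^{X_a}$ from the leaves upward.

- At a leaf $a$, let the *block* $B_a$ consist of the first $\min\{k,|X_a|\}$ points of $X_a$. The family $F_a$ is obtained from $y|_{X_a}$ by flipping any subset of $B_a$.
- At an internal node $a$, let $F_{a,r}$ contain the vectors that equal $y$ on $X_{a1},\dots,X_{a(r-1)}$, equal a member of $F_{ar}$ on $X_{ar}$, and equal a coordinatewise product $\omega_{ar}c$ with $c\in C_r$ on the rest of $X_a$. Put $F_a=\{y|_{X_a}\}\cup\bigcup_rF_{a,r}$.

Let $\mathcal F$ be the family at the root. Each $F_a$ contains $y|_{X_a}$. We index a leaf family by $\{\pm1\}^k$, ignoring unused coordinates. Then every $F_a$ has a nonrandom index set, whose size has logarithm at most
$$k+L\big(\ln(R+1)+k+g/10\big)\le3Lk .$$
In particular, $|\mathcal F|\le2^d$. Given all the walks, the member of $F_a$ with any fixed index is uniform on $\{\pm1\}^{X_a}$. It depends only on $y|_{X_a}$ and on the masks below $a$.

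The adversary presents the blocks from left to right with labels $y$, followed by the remaining points, and stops after $T$ rounds. The sequence is realizable. No point is repeated, so $\Delta=0$.

**Visible hypotheses.** Fix a leaf $z$ and its path from the root. Let $\mathcal G_z$ reveal:

- $X_a$ and $\omega_a$ for all nodes on or to the left of the path;
- $y$ on $X_a$ for all nodes to the left of the path;
- $y$ on $X_z\setminus B_z$.

Define $V_z=F_z$. At a path node $a$ with path child $ar$, define
$$V_a=F_{a,1}\cup\dots\cup F_{a,r-1}\cup\{f\in F_{a,r}:f|_{X_{ar}}\in V_{ar}\}.$$
Let $\mathcal V^z$ be the resulting set at the root. The sets $\mathcal V^z$ increase from left to right, and $\mathcal G_z$ determines $\mathcal V^z$ and all earlier ones. The labels on $B_z$ are uniform given $\mathcal G_z$.

The oracle breaks ties by the first leaf at which a hypothesis is visible, and then lexicographically. Hypotheses that are never visible come last.

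**Lemma B.1.** *Let $w\in\mathbb R^{\mathcal X}$ be determined by $\mathcal G_z$, $y|_{B_z}$ and independent coins. With probability at least $1-4LRe^{-g/10}$, the maximum of $\langle w,f\rangle$ over $\mathcal F$ is attained in $\mathcal V^z$.*

*Proof.* Condition on $\mathcal G_z$, $y|_{B_z}$ and the coins. Consider a path node $a$ with path child $ar$, and let $Z=X_a\setminus(X_{a1}\cup\dots\cup X_{ar})$. A *decoy* is the restriction to $Z$ of $\omega_{ar}c$ with $c\in C_r$. A *future pattern* is the restriction to $Z$ of $y$, or of a member of $F_{a,r'}$ with $r'>r$.

We claim that, except with probability $4Re^{-g/10}$, no future pattern has a larger inner product with $w|_Z$ than the best decoy.

Apply Lemma A.3 to the vector $\omega_{ar}w\mathbf 1_Z$. In case 1, a decoy is optimal among all sign vectors on $Z$. In case 2, put $\tau_x=\tanh(\theta w_x)$ for $x\in Z$, so that $\sum_x\tau_x^2\le2k$. By (5), we may compare patterns by the score $\sum_{x\in Z}\ln(1+\tau_xf_x)$. By (7), the best decoy scores at least $k_r-g/10$.

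Under our conditioning, $y|_Z$ and the masks to the right of the path are still uniform. For $r'>r$, the points of $Z$ lie in $X_{ar'}$ independently, each with probability $q=s^{-2}/(1-rs^{-2})\le2s^{-2}$. Split the score of a member of $F_{a,r'}$ into three parts.

1. *Points outside $X_{ar'}$.* Given the walks, there are $|C_{r'}|$ patterns on these points, and each is uniform. For each, the exponential of the partial score has mean $1$. By Markov's inequality and (7), all these partial scores are at most $k_r-0.8g$, except with probability $e^{-g/10}$.

2. *Points of $X_{ar'}$ with $|\tau_x|>1/s$.* They contribute at most the sum $Y$ of their values $|\tau_x|$. Using $e^{|\tau_x|}-1\le2|\tau_x|\le2s\tau_x^2$, we get $\mathbb Ee^Y\le\exp(2qs\cdot2k)\le e^{8k/s}$. Hence $Y\le8k/s+g/10$, except with probability $e^{-g/10}$.

3. *Points of $X_{ar'}$ with $|\tau_x|\le1/s$.* They contribute at most the sum $Y_f$ of their values $\tau_xf_x$. For a fixed index of $F_{ar'}$,
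$$\mathbb Ee^{sY_f}=\prod_{x\in Z:\,|\tau_x|\le1/s}\big(1+q(\cosh(s\tau_x)-1)\big)\le\exp\Big(qs^2\sum_x\tau_x^2\Big)\le e^{4k}.$$
There are at most $e^{3Lk}$ indices. So all $Y_f$ are at most $(3L+5)k/s$, except with probability $e^{-k}\le e^{-g/10}$.

Since $(3L+13)k/s\le g/2$, the three parts total at most $k_r-0.2g$, which is below the best decoy. The pattern $y|_Z$ scores at most $g/10<k_r-g/10$, except with probability $e^{-g/10}$, again by Markov's inequality. A union bound over $r'$ proves the claim.

Suppose the claim holds at all $L$ internal nodes of the path. We show by upward induction that each $V_a$ contains a maximizer over $F_a$. This is clear at the leaf. At an internal node, take a member of $F_a$ outside $F_{a,1}\cup\dots\cup F_{a,r-1}$. It equals $y$ on $X_{a1},\dots,X_{a(r-1)}$, restricts to a member of $F_{ar}$ on $X_{ar}$, and is a decoy or a future pattern on $Z$. Replace its last two parts by the best member of $V_{ar}$ and the best decoy. The result lies in $V_a$, and its value is no smaller. ∎

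*Proof of Theorem 3.4.* Cap the learner at $Q=\Lambda^2e^{\sqrt d}$ calls. By Markov's inequality, this changes its run with probability at most $\Lambda^{-2}$.

Consider an auxiliary run, up to the end of the last block presented. In it, a query made while the next label belongs to $B_z$ is answered by maximizing over $\mathcal V^z$, with the same tie-breaking. The learner's view is then determined by $\mathcal G_z$, its coins, and the labels of $B_z$ already shown. So each prediction on a block is wrong with probability $1/2$.

Apply Lemma B.1 to each of the at most $Q$ queries made at each of the $R^L\le\Lambda$ leaves. The auxiliary run and the true run differ with probability at most
$$\Lambda^{-2}+4LR\,Q\Lambda\,e^{-g/10}=o(1/\Lambda).$$
Their expected numbers of mistakes on the blocks therefore differ by $o(1)$.

Each $|X_z|$ is binomial with mean $\Lambda s^{-2L}\ge d\ge2k$. By a Chernoff bound, all blocks have exactly $k$ points with probability at least $1-\Lambda e^{-k/4}=1-o(1)$. The expected number of mistakes is thus at least $\frac14\min\{T,kR^L\}$ for large $d$, and
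$$kR^L\ge\frac{\sqrt{d\Lambda}}{10L\,(64L)^L}.$$
Some realization of the class and the sequence attains at least this expectation. ∎
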